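# A SIMPLEX METHOD FOR NONDEGENERATE COUNTABLY INFINITE LINEAR PROGRAMS WITHOUT A UNIFORM STEP BOUND OR A CLOSED SET OF BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study countably infinite linear programs (CILPs) whose feasible region is nonempty and bounded in a weighted $\ell^p$ space, $1\le p<\infty$, and whose objective and constraint rows lie in the standard predual. We assume that every extreme point is a nondegenerate basic feasible solution and that every basic direction admits a positive step. Under these assumptions alone, a simplex method with a simple restriction on the entering variable converges to the optimal value from every starting extreme point. The convergence theorem of Ghate, Ryan, and Smith also requires a uniform lower bound on the positive components of extreme points and a closed set of bases. We need neither. The proof shows that the bases reachable from any feasible basis by finitely many pivots are dense among all feasible bases. Examples show that neither of our two assumptions on extreme points can be waived at even one point, and that the most-negative-reduced-cost rule can fail when both hold.

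**Key words.** countably infinite linear programs, simplex method, nondegeneracy, Baire category

**AMS subject classifications.** 90C49, 90C05, 65K05

## 1. Introduction

Countably infinite linear programs (CILPs) model planning problems with an infinite horizon or an infinite state space. Simplex methods for them were first developed for particular structures, notably Markov decision processes [7, 9] and network flows [10, 11]. A general theory faces two obstacles. A pivot may not be defined, since extreme points need not be basic and edges need not exist [2]. Moreover, an infinite sequence of improving pivots may converge to a suboptimal value [6, 7].

Ghate, Ryan, and Smith [5] list four goals for a simplex method:

- (P1) monotone objective values;
- (P2) convergence of these values to the optimal value;
- (P3) finite work and data in each iteration;
- (P4) convergence of the iterates to an optimal solution.

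Their main result [5, Theorem 8.3] addresses (P1) and (P2) for the most-negative-reduced-cost rule under assumptions (A1)–(A8). Assumptions (A1)–(A4) give compactness and continuity in a weighted $\ell^2$ space, (A5) concerns the range of the constraint operator,¹ and (A6) is nondegeneracy. The last two are global. Assumption (A7) bounds the positive components of all extreme points below by one positive constant, which forces every step to be long. Assumption (A8) makes the set of bases closed, which gives the iterates a limiting basis.

More recently, Smith and Ryan [12] developed a geometric simplex method in locally convex spaces. They too assume nondegeneracy and a uniform lower bound on positive slacks [12, Assumption 2], together with uniform bounds on edge lengths [12, Assumption 7]. The shadow simplex method [6] pivots in finite-dimensional truncations, and its iterates need not be adjacent in the feasible region.

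We show that in the nondegenerate case, removing the first obstacle also removes the second. Besides a boundedness and continuity condition (C1), which is weaker than (A1)–(A4), we assume two things:

- (C2) every extreme point is a nondegenerate basic feasible solution;
- (C3) every basic direction admits some positive step.

These are the properties that [5, Theorem 4.7 and Remark 5.7] draws from (A6) and (A7) in order to define a pivot. Our main result, Theorem 7.3, gives a simplex method that satisfies (P1) and (P2) under (C1)–(C3), from every starting extreme point. Step lengths may tend to zero, basis inverses may have unbounded norms, and a limit of bases need not be a basis. The values of a single variable at extreme points may be dense in an interval. All of this occurs in Example 8.1, which lies outside the hypotheses of both [5] and [12].

The entering rule has to differ from that of [5], because the most-negative-reduced-cost rule fails in the same example. Our rule gives priority to the variables of the starting basis and admits the others in order of index. It combines two familiar ideas, column generation and Bland's least-index rule [3]. We do not claim (P3), and as in [5] we obtain (P4) when the optimal solution is unique. The spaces in [12] are more general than ours, so our theorem does not contain theirs.

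The main work is a structural result, Theorem 7.2. Under (C1)–(C3), if finitely many variables can vanish simultaneously, then finitely many pivots from any extreme point make them vanish. Each basis has a bounded inverse, and this makes the set of bases a countable union of compact sets. The Baire category theorem then supplies locally the compactness that (A8) supplies globally. We apply it to bases, to edges, and to objective functions.

Sections 2 and 3 introduce the setting. Section 4 treats pivots and reduced costs, and Section 5 states the algorithm. Section 6 studies the space of bases, and Section 7 proves convergence. Section 8 contains the examples.

¹ Numbering refers to the manuscript version of [5]. Assumption (A3) makes the constraint operator Hilbert–Schmidt, so it cannot be onto an infinite-dimensional Hilbert space as (A5) requires. Smith and Ryan [12] report an error in [5] and propose corrected conditions. We use no range space, and our proofs rely on no result of either paper.

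## 2. Preliminaries

Fix $p\in[1,\infty)$ and positive weights $\delta_j$. Let $H$ be the Banach space of real sequences with
$$\|x\|=\Big(\sum_j\delta_j^p|x_j|^p\Big)^{1/p}<\infty .$$
Let $X$ be the space of sequences $g$ such that $(g_j/\delta_j)$ lies in $\ell^{p/(p-1)}$ if $p>1$, or in $c_0$ if $p=1$, with the corresponding norm. Then $H$ is the dual of $X$ under $g^\top x=\sum_jg_jx_j$. In both spaces the tails of each element tend to zero in norm. The setting of [5] is $p=2$ and $\delta_j=\delta^j$.

For $S\subseteq\mathbb N$, the sequence $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The subspaces $H_S$ and $X_S$ consist of the sequences that vanish off $S$. We write $Z(x)=\{j:x_j=0\}$ and $[m]=\{1,\dots,m\}$.

**Lemma 2.1** (Domination). *Let $r^1,r^2,\ldots\in X$ and $S\subseteq\mathbb N$. There is $\theta\in X_S$, positive on $S$ and of arbitrarily small norm, such that for each $i$ and each $\eta>0$ we have $|r^i_k|\le\eta\theta_k$ for all but finitely many $k\in S$.*

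*Proof.* For each pair $(i,m)$ take a tail of $(|r^i_k|)_k$ with norm at most $2^{-i-m}$. For every $i$ and $m$, the sum of all these tails has $k$th component at least $m|r_k^i|$ when $k$ is large. Add a strictly positive element of $X$, restrict to $S$, and rescale. ∎

Besides standard functional analysis [1], we use two classical results.

*Baire's theorem* [1]. If a nonempty completely metrizable space is a countable union of closed sets, then one of them has nonempty interior. This applies to every nonempty relatively closed subset of a $G_\delta$ set in a complete metric space.

*Ekeland's principle* [4]. Let $\Omega\subseteq X$ be closed, let $\varphi:\Omega\to\mathbb R$ be continuous and bounded below, and let $g^0\in\Omega$. There is $h\in\Omega$ with $\varphi(h)\le\varphi(g^0)$ and $\varphi(g)\ge\varphi(h)-\frac12\|g-h\|$ for all $g\in\Omega$.

## 3. Countably infinite linear programs

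We consider
$$f^*=\min\{c^\top x:x\in F\},\qquad F=\{x\in H:Ax=b,\ x\ge0\},\tag{P}$$
where $A$ has countably many rows and columns. Our first assumption is the following.

**(C1)** The vector $c$ and every row of $A$ lie in $X$, and $F$ is nonempty and bounded in $H$.

Under (C1), $F$ is weak\* compact, and its weak\* topology is that of componentwise convergence. We give $F$ this topology. Every $g\in X$ is continuous on $F$ and attains its minimum at an extreme point. Assumptions (A1)–(A4) of [5] imply (C1) and also make $F$ norm compact.

We call the extreme points of $F$ **vertices** and denote the set of them by $\mathcal V$. For $S\subseteq\mathbb N$, put
$$F(S)=\{x\in F:x_S=0\},\qquad \mathcal V(S)=\mathcal V\cap F(S).$$
Each $F(S)$ is a closed face of $F$, so it contains a vertex if it is nonempty. By compactness,
$$F(T)=\emptyset\iff F(S)=\emptyset\text{ for some finite }S\subseteq T.\tag{3.1}$$

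Let $L=\{d\in H:Ad=0\}$, a closed subspace of $H$.

**(C2)** Every vertex $q$ is a nondegenerate basic feasible solution. That is, the map $R_q:L\to H_{Z(q)}$ given by $d\mapsto d_{Z(q)}$ is a bijection.

If $B$ is the support of $q$, then (C2) says that $A$ is injective on $H_B$ and $A(H_B)=A(H)$. These are the independence and spanning conditions of [5, Definition 4.2], taken over $H$. The variables in $Z(q)$ are **nonbasic** at $q$. By (C2), $F(Z(q))=\{q\}$. By the bounded inverse theorem,
$$\kappa(q):=\|R_q^{-1}\|<\infty .$$

For $k\in Z(q)$, the **basic direction** $d(q;k)$ is $R_q^{-1}e^k$, where $e^k$ is the $k$th unit vector.

**(C3)** For every vertex $q$ and every $k\in Z(q)$ there is $\lambda>0$ with $q+\lambda d(q;k)\ge0$.

Here $\lambda$ may depend arbitrarily on $q$ and $k$. Assumptions (C1)–(C3) are in force through Section 7.

## 4. Pivoting and reduced costs

For $g\in X$ and a vertex $q$, define the **reduced costs** by $r_k(q;g)=g^\top d(q;k)$ for $k\in Z(q)$ and $r_k(q;g)=0$ otherwise.

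**Lemma 4.1** (Optimality condition). *The vector $r(q;g)$ is the unique element of $X_{Z(q)}$ that agrees with $g$ as a functional on $L$. It satisfies $\|r(q;g)\|\le\kappa(q)\|g\|$ and*
$$g^\top(y-q)=\sum_{k\in Z(q)}r_k(q;g)\,y_k\qquad(y\in F).\tag{4.1}$$
*For $S\subseteq Z(q)$, the vertex $q$ minimizes $g$ over $F(S)$ if and only if $r_k(q;g)\ge0$ for all $k\in Z(q)\setminus S$.*

*Proof.* Let $W$ be the closed span of the rows of $A$ in $X$, so that $L=(X/W)^*$. The map $r\mapsto r+W$ from $X_{Z(q)}$ to $X/W$ has adjoint $R_q$. A bounded operator between Banach spaces is bijective if its adjoint is. Hence a unique $r\in X_{Z(q)}$ agrees with $g$ on $L$, and evaluation at $d(q;k)$ identifies its components.

The norm bound follows from $r^\top u=g^\top R_q^{-1}u$ for $u\in H_{Z(q)}$. Equation (4.1) follows from $y-q\in L$. The optimality condition is sufficient by (4.1) and necessary by (C3). ∎

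We say that $w\in X_{Z(q)}$ **exposes** $q$ if it is positive on $Z(q)$. In that case $w^\top q=0<w^\top y$ for all $y\in F\setminus\{q\}$. Such vectors exist with arbitrarily small norm.

The next lemma is a version of Klee's observation that local polyhedrality implies polyhedrality for compact convex sets in finite dimensions [8]. It is proved in Appendix A.

**Lemma 4.2** (Finite-dimensional faces). *Let $q$ be a vertex and let $S\subseteq Z(q)$ with $|Z(q)\setminus S|=n<\infty$. Then $F(S)$ is an $n$-dimensional polytope. Each of its vertices $x$ has $|Z(x)\setminus S|=n$, and its edges at $x$ are the segments $F(Z(x)\setminus\{k\})$ for $k\in Z(x)\setminus S$.*

In particular, if $k\in Z(q)$ and $T=Z(q)\setminus\{k\}$, then $F(T)$ is a segment $[q,q']$ with
$$Z(q)=T\cup\{k\},\qquad Z(q')=T\cup\{j\},\qquad j\notin Z(q).\tag{4.2}$$
Passing from $q$ to its **neighbor** $q'$ is a **pivot**, with entering variable $k$ and leaving variable $j$. We call both the segment and the index set $T$ an **edge**.

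The **class** $[q]$ is the set of vertices reachable from $q$ by finitely many pivots, improving or not. If the symmetric difference $Z(x)\triangle Z(q)$ is finite, then $x$ and $q$ are vertices of the polytope $F(Z(x)\cap Z(q))$, whose graph is connected. Therefore
$$[q]=\{x\in\mathcal V:Z(x)\triangle Z(q)\text{ is finite}\}.\tag{4.3}$$
Classes are countable. The same argument shows that two vertices of one class that lie in $F(S)$ are joined by pivots within $F(S)$.

## 5. A simplex method

Given a starting vertex $x^1$, let
$$S_n=Z(x^1)\setminus[n],\qquad f_n=\min\{c^\top x:x\in F(S_n)\}.$$
The faces $F(S_n)$ form an increasing sequence of polytopes.

**SIMPLEX METHOD**

1. *(Initialization)* Set $m=1$ and $n=1$.
2. *(Restricted pricing)* If some $k\in Z(x^m)\setminus S_n$ has $r_k(x^m;c)<0$, choose any such $k$ and go to Step 4.
3. *(Enlargement or termination)* If $r(x^m;c)\ge0$, stop. Otherwise let $k$ be the least index with $r_k(x^m;c)<0$, and set $n\leftarrow k$.
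4. *(Pivot)* Let $x^{m+1}$ be the neighbor of $x^m$ with entering variable $k$. Set $m\leftarrow m+1$ and return to Step 2.

The current iterate always lies in $F(S_n)$, because no variable in $S_n$ has yet entered. By Lemma 4.2, Step 2 examines finitely many reduced costs, and one may choose the most negative of them. At a nonoptimal vertex, the search in Step 3 is also finite.

**Lemma 5.1.** *The objective value decreases strictly at each pivot. If the method stops, its last iterate is optimal. Otherwise, for every $N$ some iterate has value at most $f_N$.*

*Proof.* The first two claims follow from Lemma 4.1. Since $F(S_n)$ has finitely many vertices, only finitely many pivots are made with each value of $n$. Whenever Step 3 is reached, the iterate has value $f_n$ by Lemma 4.1. The method then either stops or strictly increases $n$. The last claim follows because $f_n$ is nonincreasing. ∎

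It remains to prove that $f_n\to f^*$. The vertices of the faces $F(S_n)$ are exactly the members of $[x^1]$. If the limit exceeded $f^*$, no pivot rule started at $x^1$ could converge to the optimal value.

## 6. The space of bases

We identify subsets of $\mathbb N$ with points of the compact metrizable space $\{0,1\}^{\mathbb N}$, and each vertex $q$ with $Z(q)$. This gives $\mathcal V$ the product discrete topology on bases used in [5, 10]. **From now on, topological statements about subsets of $\mathcal V$ refer to this topology.** The set $\mathcal E$ of edges is also a subspace of $\{0,1\}^{\mathbb N}$.

By (3.1), for each fixed $J\subseteq\mathbb N$,
$$\{T:F(T\cup J)\ne\emptyset\}\text{ is closed in }\{0,1\}^{\mathbb N}.\tag{6.1}$$

Assumption (A8) of [5] says that $\mathcal V$ is compact. Part (iii) below shows that $\mathcal V$ is always σ-compact, that is, a countable union of compact sets.

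**Lemma 6.1.**

1. *(i) The sets $\mathcal V(S)$ with $S\subseteq Z(q)$ finite are open and form a neighborhood base at $q$.*
2. *(ii) The inclusion of $\mathcal V$ in $F$ is continuous.*
3. *(iii) For each $M\in\mathbb N$, the set $\mathcal V_M=\{q\in\mathcal V:\kappa(q)\le M\}$ is compact.*
4. *(iv) Both $\mathcal V$ and $\mathcal E$ are $G_\delta$ subsets of $\{0,1\}^{\mathbb N}$.*

*Proof.* (i) Openness is clear. Given $m$, use (3.1) to choose a finite $S$ with $Z(q)\cap[m]\subseteq S\subseteq Z(q)$ and $F(S\cup\{i\})=\emptyset$ for all $i\in[m]\setminus Z(q)$. The zero set of every vertex in $\mathcal V(S)$ then agrees with $Z(q)$ on $[m]$.

(ii) If $Z(q^n)\to Z(q)$, every cluster point of $(q^n)$ in $F$ lies in $F(Z(q))=\{q\}$.

(iii) Suppose $q^n\in\mathcal V_M$ and $Z(q^n)\to T$. By (6.1), $F(T)$ contains a vertex $q$. For $d\in L$ we have $\|d\|\le M\|d_{Z(q^n)}\|$, so dominated convergence gives $\|d\|\le M\|d_T\|$. If there were $k\in Z(q)\setminus T$, then $d(q;k)$ would violate this inequality. Hence $T=Z(q)$ and $q\in\mathcal V_M$.

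(iv) A set $T$ is a vertex if and only if $F(T)\neq\emptyset$ and $F(T\cup\{i\})=\emptyset$ for all $i\notin T$. It is a vertex or an edge if and only if $F(T)\ne\emptyset$ and $F(T\cup\{i,i'\})=\emptyset$ for all distinct $i,i'\notin T$. By (6.1), both conditions define $G_\delta$ sets. Removing the σ-compact set $\mathcal V$ from the second set leaves $\mathcal E$. ∎

When basis inverses are uniformly bounded on a class, a tail estimate shows that the class is dense.

**Lemma 6.2** (Bounded classes). *Let $q\in\mathcal V(S)$. If $[q]\cap\mathcal V(S)\subseteq\mathcal V_M$ for some $M$, then $[q]\cap\mathcal V(S)$ is dense in $\mathcal V(S)$.*

*Proof.* Let $y\in\mathcal V(S)$, and let $w$ expose $y$. Let $q^n$ be a vertex minimizing $w$ over the polytope $F(S\cup(Z(q)\setminus[n]))$. Then $q^n\in[q]\cap\mathcal V(S)$, and $r_k(q^n;w)\ge0$ for $k\in[n]\setminus S$. Since $y_S=0$, Lemma 4.1 gives
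$$0\le w^\top q^n=-\sum_k r_k(q^n;w)y_k\le M\|w\|\,\|y_{\mathbb N\setminus[n]}\|\longrightarrow0 .$$
A subsequence of $(q^n)$ converges in $\mathcal V_M$ to a vertex $x$. By Lemma 6.1(ii), $w^\top x=0$, so $x=y$. ∎

We also need to describe the faces that closely surround an edge.

**Lemma 6.3** (Faces around an edge). *Let $T,q,q',k,j$ be as in (4.2). Let $\mathcal N$ and $\mathcal N'$ be neighborhoods of $q$ and $q'$, and let $\mathcal K\subseteq\mathcal V$ be compact. Every sufficiently large finite $S\subseteq T$ has the following properties.*

- *(a) $\mathcal V(S\cup\{k\})\subseteq\mathcal N$, $\mathcal V(S\cup\{j\})\subseteq\mathcal N'$, and $F(S\cup\{k,j\})=\emptyset$.*
- *(b) No $x\in\mathcal V(S)$ with $x_k>0$ and $x_j>0$ belongs to $\mathcal K$.*
- *(c) From each $x\in[q]\cap\mathcal V(S\cup\{k\})$ there is a finite pivot path to $\mathcal V(S\cup\{j\})$ whose intermediate vertices avoid $\mathcal K$. The same holds with $k$ and $j$ interchanged.*

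*Proof.* Part (a) follows from Lemma 6.1(i) and (3.1).

For (b), the sets $\{x\in\mathcal K\cap\mathcal V(S):k,j\notin Z(x)\}$ are compact and decrease as $S$ grows. Their intersection is empty because $\mathcal V(T)=\{q,q'\}$. Hence they are eventually empty.

For (c), the polytope $P=F(Z(x)\cap T)\subseteq F(S)$ contains $x$ and $q'$. By (a), the ratio $\phi(y)=y_k/(y_k+y_j)$ is defined on $P$, and $\phi(x)=0$. Suppose a vertex $y$ of $P$ has $\phi(y)=\tau<1$. The linear function $z\mapsto(1-\tau)z_k-\tau z_j$ vanishes at $y$ and is positive at $q'$. It is therefore positive at some neighbor of $y$ in $P$, and $\phi>\tau$ there. Repeating this step, we reach $\phi=1$ in finitely many pivots. The intermediate vertices have $0<\phi<1$, so they avoid $\mathcal K$ by (b). The other direction is symmetric. ∎

## 7. Convergence to optimality

We first show that the vertices cannot be separated into two σ-compact families with no pivot between them. We then show that a class that is not dense would produce such a separation.

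**Proposition 7.1.** *The set $\mathcal V$ cannot be partitioned into two nonempty σ-compact sets $\mathcal R_1$ and $\mathcal R_2$, each of which is a union of classes.*

*Proof.* Suppose such a partition exists. For $\mathcal R\subseteq\mathcal V$, let $N(\mathcal R)$ be the set of $g\in X$ that are minimized over $F$ at some vertex of $\mathcal R$. If $\mathcal K$ is compact, then $N(\mathcal K)$ is closed, by Lemma 6.1(ii) and the boundedness of $F$. Put
$$D=\overline{N(\mathcal R_1)}\cap\overline{N(\mathcal R_2)} .$$
This closed set contains $0$. It is covered by countably many sets $N(\mathcal K)$, where each $\mathcal K$ is a compact subset of $\mathcal R_1$ or of $\mathcal R_2$. By Baire's theorem there are $g^0\in D$, an open ball $O$ of radius $\rho$ about $g^0$, and one such $\mathcal K$ with $D\cap O\subseteq N(\mathcal K)$. By symmetry, assume $\mathcal K\subseteq\mathcal R_1$.

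Let $\Omega=\overline{N(\mathcal R_1)}$. Since $X\setminus\Omega\subseteq N(\mathcal R_2)$, we have $\partial\Omega\subseteq D$, and hence
$$\partial\Omega\cap O\subseteq N(\mathcal K).\tag{7.1}$$

*Step 1: a cone of objectives outside $\Omega$.* Take a point of $N(\mathcal R_2)$ near $g^0$ and add a small exposing vector. This gives $g^1$ with $\|g^1-g^0\|<\rho/2$ whose unique minimizer lies in $\mathcal R_2$. Then $g^1\notin\Omega$, since otherwise $g^1\in D\cap O\subseteq N(\mathcal K)$.

Apply Ekeland's principle to $\varphi(g)=\|g-g^1\|$ on $\Omega$, starting from $g^0$. The resulting point $h$ satisfies $\|h-g^0\|\le2\varphi(g^0)<\rho$, so $h\in O$. Put $v^0=g^1-h$ and $a=\|v^0\|>0$. If $0<s\le1$ and $\|u-v^0\|\le a/4$, then
$$\varphi(h+su)\le a-\tfrac34sa<a-\tfrac58sa\le\varphi(h)-\tfrac12\|su\| .$$
Consequently,
$$h+su\notin\Omega\quad\text{whenever }0<s\le1\text{ and }\|u-v^0\|\le a/4.\tag{7.2}$$

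In particular, $h\in\partial\Omega$. By (7.1), the compact set $\mathcal K^*$ of vertices in $\mathcal K$ that minimize $h$ over $F$ is nonempty. Let $q$ minimize $v^0$ over $\mathcal K^*$. Put $v=v^0+w$, where $w$ exposes $q$ and $\|w\|\le a/8$. Then $q$ is the unique minimizer of $v$ over $\mathcal K^*$.

Apply Lemma 2.1 to the index set $Z(q)$ and the countably many vectors $r(x;v)$ with $x\in[q]$. Choose the resulting $\theta$ with $\|\theta\|\le a/8$. Note that $\theta$ exposes $q$.

Let $0<\epsilon\le1$. The vertex $q$ minimizes $h+\epsilon\theta$, so $h+\epsilon\theta\in\Omega$. By (7.2), $h+\epsilon\theta+\epsilon v\notin\Omega$. Let $s_\epsilon$ be the largest $s\in[0,\epsilon]$ with $h+\epsilon\theta+sv\in\Omega$. Then $s_\epsilon<\epsilon$, and
$$g^\epsilon:=h+\epsilon\theta+s_\epsilon v\in\partial\Omega .$$
For small $\epsilon$, (7.1) provides a vertex $q^\epsilon\in\mathcal K$ that minimizes $g^\epsilon$ over $F$.

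*Step 2: $q^\epsilon=q$ for all small $\epsilon$.* Suppose that $q^\epsilon\ne q$ along a sequence $\epsilon\to0$. Since $q$ minimizes $h$,
$$0\ge(g^\epsilon)^\top(q^\epsilon-q)\ge\epsilon\,\theta^\top q^\epsilon+s_\epsilon v^\top(q^\epsilon-q).$$
As $0\le s_\epsilon\le\epsilon$, it follows that
$$0<\theta^\top q^\epsilon\le v^\top(q-q^\epsilon).\tag{7.3}$$
Every cluster point $x\in\mathcal K$ of this sequence minimizes $h$ and satisfies $v^\top x\le v^\top q$. Thus $x=q$, and so $q^\epsilon\to q$ in $\mathcal V$.

The set $J=\{k\in Z(q):|r_k(q;v)|>\theta_k/2\}$ is finite, so eventually $q^\epsilon\in\mathcal V(J)$. Then (4.1) gives $v^\top(q-q^\epsilon)\le\frac12\theta^\top q^\epsilon$, contradicting (7.3).

*Step 3: finitely many pivots lead beyond $g^\epsilon$.* Fix $\epsilon$ with $q^\epsilon=q$, and put
$$r=r(q;g^\epsilon)=r(q;h)+\epsilon\theta+s_\epsilon r(q;v).$$
Both $r$ and $r(q;h)$ are nonnegative, and $r_k\ge\epsilon\theta_k/2$ for $k\in Z(q)\setminus J$. Let $S=\{k:r_k>0\}$. Then $Z(q)\setminus S$ is finite, and there is $\mu>0$ with $r_k\ge\mu\theta_k$ for all $k\in S$.

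Let $x$ be a vertex minimizing $v$ over the polytope $F(S)$. Then $x\in[q]\subseteq\mathcal R_1$. Since $r\in X_{Z(x)}$, the uniqueness in Lemma 4.1 gives $r(x;g^\epsilon)=r$. We also have $r_k(x;v)\ge0$ for $k\notin S$. By the choice of $\theta$, the ratios $|r_k(x;v)|/\theta_k$ are bounded on $S$.

Hence $r+\tau r(x;v)\ge0$ for all small $\tau>0$. For these $\tau$ the vertex $x$ minimizes $g^\epsilon+\tau v$ over $F$, so $g^\epsilon+\tau v\in\Omega$. This contradicts the maximality of $s_\epsilon$. ∎

**Theorem 7.2** (Every class is dense). *Suppose (C1)–(C3) hold. Then every class is dense in $\mathcal V$. Equivalently, if $S$ is finite and $F(S)\ne\emptyset$, then finitely many pivots lead from any vertex to $F(S)$.*

*Proof.* The two statements are equivalent by Lemma 6.1(i). Suppose a class $\mathcal C$ is not dense. Partition $\mathcal V$ into
$$\mathcal G_1=\operatorname{int}\overline{\mathcal C},\qquad \mathcal G_2=\mathcal V\setminus\overline{\mathcal C},\qquad \mathcal G_0=\overline{\mathcal C}\setminus\mathcal G_1 .$$
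The sets $\mathcal G_1$ and $\mathcal G_2$ are open, $\mathcal G_2$ is nonempty, and $\mathcal G_0$ is closed with empty interior.

*Step 1: we may assume that $\mathcal G_0\subseteq\mathcal V_{M_0}$ for some $M_0$.* This is trivial if $\mathcal G_0=\emptyset$. Otherwise, Baire's theorem and Lemma 6.1 give a finite $S$ and an $M_0$ with
$$\emptyset\ne\mathcal G_0\cap\mathcal V(S)\subseteq\mathcal V_{M_0}.$$
The open set $\mathcal V(S)$ meets both $\mathcal C$ and $\mathcal G_2$.

Delete the variables in $S$ from (P). The new program satisfies (C1)–(C3), its vertex space is $\mathcal V(S)$, and the numbers $\kappa(q)$ do not increase. By (4.3), $\mathcal C\cap\mathcal V(S)$ is one of its classes. Because $\mathcal V(S)$ is open, the three sets associated with this class are $\mathcal G_i\cap\mathcal V(S)$. We replace (P) by this program. In particular, $\mathcal G_0$ is now compact.

*Step 2: no edge joins $\mathcal G_1$ to $\mathcal G_2$.* Suppose the set $\mathcal E_{12}$ of such edges is nonempty. The space $\mathcal E$ is the union of the countably many compact sets
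$$\mathcal E(k,j,M)=\{T:k,j\notin T,\ T\cup\{k\}\in\mathcal V_M,\ T\cup\{j\}\in\mathcal V_M\},\qquad k\ne j.$$
Apply Baire's theorem to the closure of $\mathcal E_{12}$ in $\mathcal E$. We obtain $k,j,M$, an edge $T\in\mathcal E_{12}$, and $m\ge\max\{k,j\}$ such that
$$T'\in\mathcal E_{12}\ \text{ and }\ T'\cap[m]=T\cap[m]\quad\Longrightarrow\quad T'\in\mathcal E(k,j,M).\tag{7.4}$$
Interchanging $k$ and $j$ if necessary, the endpoints of $T$ are as in (4.2), with $q\in\mathcal G_1$ and $q'\in\mathcal G_2$.

Take $S$ from Lemma 6.3 with $\mathcal N=\mathcal G_1$, $\mathcal N'=\mathcal G_2$, and $\mathcal K=\mathcal G_0$. By (3.1), we may enlarge $S$ within $T$ so that $T\cap[m]\subseteq S$ and $F(S\cup\{i\})=\emptyset$ for all $i\in[m]\setminus(T\cup\{k,j\})$. Then every edge that contains $S$ and omits $k$ and $j$ agrees with $T$ on $[m]$.

Define
$$\mathcal M=\{x\in\mathcal V(S\cup\{k\})\cap\mathcal V_M:\ F((Z(x)\setminus\{k\})\cup\{j\})\ne\emptyset\}.$$
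The last condition says that $j$ leaves when $k$ enters at $x$. The set $\mathcal M$ contains $q$, and it is compact by (6.1).

We claim that $\mathcal M$ is closed under pivots within $F(S\cup\{k\})$. Let $x\in\mathcal M$, and let $y$ be its neighbor with entering variable $l\in Z(x)\setminus(S\cup\{k\})$. Put $Q=Z(x)\setminus\{k,l\}$. By Lemma 4.2, $F(Q)$ is a polygon whose edges have the form $F(Q\cup\{i\})$. Three consecutive edges are
$$[y,x]=F(Q\cup\{k\}),\qquad[x,x']=F(Q\cup\{l\}),\qquad[x',y']=F(Q\cup\{j\}).$$
By Lemma 6.3(a), $y\in\mathcal G_1$ and $y'\in\mathcal G_2$.

The remaining edges form a path from $y$ to $y'$. Their index sets contain $S$ and omit $k$ and $j$. The intermediate vertices of this path have positive $k$th and $j$th components, so they avoid $\mathcal G_0$ by Lemma 6.3(b). Some edge $T'$ of the path therefore belongs to $\mathcal E_{12}$, and (7.4) gives $T'\in\mathcal E(k,j,M)$. Its endpoint $T'\cup\{k\}$ must be $y$, the only vertex of the path with zero $k$th component. Thus $y\in\mathcal M$, proving the claim.

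It follows that $[q]\cap\mathcal V(S\cup\{k\})\subseteq\mathcal M\subseteq\mathcal V_M$. Lemma 6.2 and the compactness of $\mathcal M$ now give $\mathcal M=\mathcal V(S\cup\{k\})$. This is a neighborhood of $q\in\overline{\mathcal C}$, so it contains a vertex of $\mathcal C$. Entering $k$ at that vertex leads into $\mathcal V(S\cup\{j\})\subseteq\mathcal G_2$. This is impossible, since $\mathcal C\cap\mathcal G_2=\emptyset$.

*Step 3: every class meets exactly one of $\mathcal G_1$ and $\mathcal G_2$.* Say that a vertex $q$ has **type** $i\in\{1,2\}$ if it lies in the closure of $[q]\cap\mathcal G_i$. A vertex of $\mathcal G_i$ has type $i$ and no other type.

Every vertex $q$ has at least one type. Otherwise $[q]\cap\mathcal V(S)\subseteq\mathcal G_0\subseteq\mathcal V_{M_0}$ for some finite $S\subseteq Z(q)$. Lemma 6.2 would then give $\mathcal V(S)\subseteq\mathcal G_0$, although $\mathcal G_0$ has empty interior. In particular, every class meets $\mathcal G_1\cup\mathcal G_2$.

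We show that if $q$ has type $i$, then so does each neighbor $q'$. We use the notation of (4.2).

First suppose that $q\in\mathcal G_i$, and let $i'$ be a type of $q'$. Take $S$ from Lemma 6.3 with $\mathcal N=\mathcal G_i$, $\mathcal N'=\mathcal V$, and $\mathcal K=\mathcal G_0$. The neighborhood $\mathcal V(S\cup\{j\})$ of $q'$ contains a vertex of $[q]\cap\mathcal G_{i'}$. By Lemma 6.3(c), a pivot path avoiding $\mathcal G_0$ joins this vertex to $\mathcal G_i$. Step 2 forces $i'=i$.

Now suppose only that $q$ has type $i$, and let $\mathcal N'$ be any open neighborhood of $q'$. Take $S$ from Lemma 6.3 with this $\mathcal N'$, with $\mathcal N=\mathcal V$, and with $\mathcal K=\mathcal G_0$. There is a vertex in $[q]\cap\mathcal G_i\cap\mathcal V(S\cup\{k\})$. Follow the path of Lemma 6.3(c) from it to a vertex $z\in\mathcal N'$. By Step 2, the predecessor of $z$ lies in $\mathcal G_i$. By the previous paragraph, $z$ has type $i$. Hence $\mathcal N'$ meets $[z]\cap\mathcal G_i=[q']\cap\mathcal G_i$. Since $\mathcal N'$ was arbitrary, $q'$ has type $i$.

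A class that meets $\mathcal G_1$ therefore consists of vertices of type 1, so it misses $\mathcal G_2$.

*Step 4: the partition.* Let $\mathcal R_i$ be the union of the classes that meet $\mathcal G_i$. By Step 3, these two sets partition $\mathcal V$. Both are nonempty, since $\mathcal C\subseteq\mathcal R_1$ and $\mathcal G_2\subseteq\mathcal R_2$. Each $\mathcal G_i$ is σ-compact, being open in a σ-compact metrizable space. By (4.3),
$$\mathcal R_i=\mathcal V\cap\bigcup_{J\text{ finite}}\{Z(x)\triangle J:x\in\mathcal G_i\}.$$
Each map $T\mapsto T\triangle J$ is a homeomorphism of $\{0,1\}^{\mathbb N}$, so $\mathcal R_i$ is σ-compact. This contradicts Proposition 7.1. ∎

The main result now follows.

**Theorem 7.3** (Optimal value convergence). *Suppose (C1)–(C3) hold. Run the SIMPLEX METHOD from any vertex, with any choices in Step 2.*

1. *(i) Consecutive iterates are neighbors, and their objective values decrease strictly. Either the method stops at an optimal vertex, or $c^\top x^m\to f^*$.*
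2. *(ii) In the second case, the iterates have a componentwise convergent subsequence, and every such subsequence has an optimal limit. If the optimal solution is unique, the whole sequence converges to it componentwise. If $F$ is norm compact, the norm distance from $x^m$ to the optimal set tends to zero.*
3. *(iii) If some optimal vertex has only finitely many nonzero reduced costs, the method stops after finitely many pivots.*

*Proof.* Let $q^*$ be an optimal vertex. By Theorem 7.2 and Lemma 6.1(ii), the class $[x^1]$ contains vertices with values arbitrarily close to $c^\top q^*=f^*$. Each of them lies in some $F(S_n)$, by (4.3). Hence $f_n\to f^*$, and (i) follows from Lemma 5.1.

Part (ii) follows from (i), since $F$ is compact and metrizable and $c$ is continuous on $F$. When $F$ is norm compact, its norm and componentwise topologies coincide.

For (iii), suppose $S=\{k:r_k(q^*;c)>0\}$ is finite. By (4.1), $F(S)$ is the optimal set. By Theorem 7.2 it meets $[x^1]$, so $f_N=f^*$ for some $N$. Lemma 5.1 shows that the method reaches an optimal vertex, where it stops. ∎

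## 8. Examples

In both examples, $p=2$ and $\delta_j=2^{-j}$.

**Example 8.1** (Beyond (A7) and (A8)). Let $(\epsilon_n)_{n\ge2}$ be a dense sequence in $(0,1/3)$. Order the nonnegative variables as $t,\bar t,u_1,\bar u_1,s_2,u_2,\bar u_2,s_3,\dots$, and write
$$\ell_n=\sum_{j<n}\bar u_j+16^nu_n .$$
Consider the program
$$
\begin{aligned}
\min\quad&-t-\sum_{n\ge1}16^{-n}u_n\\
\text{s.t.}\quad&t+\bar t=1,\qquad u_n+\bar u_n=1\quad(n\ge1),\\
&s_n=16^{-3n}(\ell_n-\epsilon_n)\quad(n\ge2).
\end{aligned}
$$
Its feasible region is a cube with the cuts $\ell_n\ge\epsilon_n$. Setting $t=1$ and every $u_n=1$ gives $f^*=-16/15$. All variables lie in $[0,1]$ and each row has finite support. Since $u_n$ has weight $8^{-n}$, we also have $c\in X$. Thus (C1) holds, and so do (A1)–(A4) of [5] after the rows are rescaled.

*The vertices.* If $\ell_n<1/2$, then $\ell_m\ge\bar u_n>1/2$ for all $m>n$. At any feasible point, therefore, all cuts but at most one have $\ell_m-\epsilon_m\ge1/6$. After substituting $\bar u_j=1-u_j$, the coefficient of $u_j$ in every $\ell_m$ has absolute value at most $16^j$. Hence a sufficiently small change in finitely many $u_j$ violates no slack cut.

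It follows that a vertex has $t\in\{0,1\}$ and one of two forms. Either no cut is tight and $u$ is a 0–1 vector, or exactly one cut $n$ is tight and exactly one $u_i$ is fractional, with $i\le n$.

*The assumptions.* A direction $d$ with $Ad=0$ is determined by its $(t,u)$-part. If that part has finite norm $\nu$, then $|d_{u_j}|\le8^j\nu$, so $|d_{s_n}|\le16^{-3n}(n8^n+128^n)\nu$ and $d\in H$. At a vertex, arbitrary nonbasic components in $H$ prescribe $d_t$ and every $d_{u_j}$ except the fractional one, if there is one. The tight cut then determines the remaining component. The weights of $u_j$ and $\bar u_j$ differ by a factor of two, so (C2) holds. A basic direction changes at most two of the $u_j$, so (C3) holds. Theorem 7.3 therefore applies.

*Failure of (A7) and (A8).* For $n\ge2$, take the vertex with
$$t=0,\qquad \bar u_1=\epsilon_n,\qquad u_j=1\ \ (1<j<n),\qquad u_j=0\ \ (j\ge n).$$
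The values of $\bar u_1$ at these vertices are dense in $[0,1/3]$. So (A7) and [12, Assumption 2(b)] fail, however the variables are scaled. As $n\to\infty$, the zero sets converge to $\{t,\bar u_2,\bar u_3,\dots\}$, which is an edge and not a vertex. So (A8) fails, and $\kappa$ is unbounded by Lemma 6.1(iii).

*Failure of the most-negative-reduced-cost rule.* For $n\ge2$, define vertices $y^n$ and $z^n$ with $t=0$ and
$$
\begin{aligned}
y^n&:\quad u=(\underbrace{1,\dots,1}_{n-2},\,1-\epsilon_n,\,0,0,\dots),\\
z^n&:\quad u=(\underbrace{1,\dots,1}_{n-1},\,16^{-n}\epsilon_n,\,0,0,\dots).
\end{aligned}
$$
Cut $n$ is tight at both. Solving it for the fractional variable gives the following complete list of negative reduced costs.

| Vertex | $t$ | $u_j$ for $j>n$ | Remaining variable |
|---|---|---|---|
| $y^n$ | $-1$ | $-16^{-j}$ | $u_n$: $-16-16^{-n}$ |
| $z^n$ | $-1$ | $-16^{-j}$ | $s_n$: $-16^n$ |

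Entering $u_n$ at $y^n$ leads to $z^n$, and entering $s_n$ at $z^n$ leads to $y^{n+1}$. Started at $y^2$, the rule of [5] thus never enters $t$. Its values converge to $-1/15=f^*+1$.

**Example 8.2** (One exceptional vertex). Consider the planar region defined by $0\le\alpha\le1$, $0\le\beta\le2$, and
$$\beta\ge3\cdot2^{-n-1}\alpha-2^{-2n-1}\qquad(n\ge0).$$
Add slack variables to put it in the form (P), with objective $\alpha-\beta/2$. Then (C1) holds and $L$ is two-dimensional. The vertices are $(0,0)$, $(0,2)$, $(1,2)$, and $z^n=(2^{-n},4^{-n})$ for $n\ge0$. Exactly two constraints are tight at each vertex, and they are independent, so (C2) holds. Condition (C3) fails only for the entering variable $\alpha$ at the origin.

For $n\ge1$, the only improving pivot at $z^n$ leads to $z^{n+1}$. Every improving pivot rule started at $z^1$ therefore has values converging to $0$, whereas $f^*=-1$.

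Now replace the redundant bound $\beta\ge0$ by $\beta\ge-1$, using $\beta+1$ as the variable. The region and the pivot sequence are unchanged. Condition (C2) now fails at the origin, while (C2) and (C3) hold at every other vertex. Thus neither assumption can be waived at a single vertex, even one that the method never visits.

## 9. Conclusion

For a bounded CILP satisfying (C1), a convergent simplex method exists as soon as nondegenerate pivoting is defined at every extreme point. The local assumptions make the faces used by the algorithm polytopes, which replaces the uniform step bound. They also make the space of bases σ-compact, which replaces closedness.

Two questions remain open here. The category argument gives no rate for $f_n\to f^*$, and we do not know whether the entering variables can always be chosen to secure (P4) when there are several optimal solutions.

## Appendix A. Proof of Lemma 4.2

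Let $P=F(S)$. For every vertex $x$ of $P$, the map $R_x$ sends $\{d\in L:d_S=0\}$ bijectively onto $H_{Z(x)\setminus S}$. Taking $x=q$ shows that this space has dimension $n$. Hence $|Z(x)\setminus S|=n$ for every vertex $x$ of $P$, and
$$y-x=\sum_{k\in Z(x)\setminus S}y_k\,d(x;k)\qquad(y\in P).$$
By (C3), $\operatorname{cone}(P-x)$ is exactly the cone generated by these $n$ linearly independent directions. So $P$ has dimension $n$, and its edges at $x$ are as stated. It remains to show that $P$ has finitely many vertices.

Let $z\in P$. By Minkowski's theorem, $z=\sum_{i=1}^m\lambda_ix^i$ is a convex combination of vertices with all $\lambda_i>0$. We claim that
$$\operatorname{cone}(P-z)=\operatorname{cone}(P-x^1)+\operatorname{span}\{x^i-z:1\le i\le m\}.$$
The identity $y-z=(y-x^1)+(x^1-z)$ gives one inclusion. For the other, $z+\lambda_1(y-x^1)\in P$ for every $y\in P$. Also, $\sum_i\lambda_i(x^i-z)=0$ shows that both $x^i-z$ and its negative lie in $\operatorname{cone}(P-z)$. This proves the claim.

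Thus $\operatorname{cone}(P-z)$ has finitely many generators $d^i$, which we scale so that $z+d^i\in P$. By Carathéodory's theorem, each $d$ in the cone is a nonnegative combination of linearly independent generators. There are finitely many such subsets of generators, so the sum of the coefficients is at most a constant times $\|d\|$. Consequently $z+d\in P$ for all sufficiently short $d$ in the cone.

If $y\in P\setminus\{z\}$ is close enough to $z$, it follows that $z+2(y-z)\in P$, so $y$ is not a vertex. The vertices therefore have no accumulation point in the finite-dimensional compact set $P$, and so there are finitely many. ∎
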